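# The Price of an Explanation: A Sharp Law Linking Prediction and Explanation in Personalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalization is judged by its effect on both predictions and explanations, but a link between the two was known only for additive models. We find the link for arbitrary models with independent features. For explanations of $r$ features, the smallest prediction benefit that can accompany a fixed gain in sufficiency for every group is $(1-1/e)^{r+o(r)}$. Below this threshold, all explanations of size $r$ are about equally sufficient for the generic and personalized models, in any dimension. Above it, every generic model can be personalized to have nearly perfect explanations, using only attributes that almost never affect its output. For classifiers, these explanations can be the features with the largest exact Shapley values. For uniform binary features the threshold is $(3/4)^{r+o(r)}$. The proof combines a covering construction with a sharp maximal inequality for conditional expectations. The inequality also shows that masking shifts the input distribution by at most $0.662$ bits per retained feature.

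## 1 Introduction

A patient who discloses personal attributes to a clinical model hopes for a better prediction and a better account of it. The account is usually a short list of features. It is called *sufficient* if keeping only those features preserves the prediction, and *comprehensive* if removing them changes the prediction (DeYoung et al., 2020).

Cornelis et al. (2026) asked how the effects of personalization on prediction and explanation are related. They showed that the two can diverge when the personal attributes depend on the other features. For additive models with independent features they proved a link: if neither explanation score changes, then accuracy does not change. They left general models open.

The issue matters for audits. Suppose two models make the same prediction for every audited patient, but one has much better explanation scores. The auditor needs to know what such a difference can mean. This leads to our question: *how much must personalization change a model's predictions in order to change how well the model can be explained?*

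**Contributions.**

1. We show that the additive link fails for general models, and that a link in the opposite direction holds for all of them. A fixed gain in sufficiency with $r$ features costs exactly $(1-1/e)^{r+o(r)}$ in prediction. We also find the exact base under every lower bound on the prevalence of feature values (Theorem 4.2).
2. We show that this price is enough for *every* generic model. At that price, sufficiency and comprehensiveness can be prescribed separately, even for exact Shapley explanations (Theorems 4.4 and 4.5).
3. We prove a sharp, dimension-free maximal inequality. It gives the optimal bound on the distribution shift caused by masking (Theorem 4.6 and Corollary 4.7) and the size of the audit needed to rule out a change in explainability (Section 5).

Overall, $N$ agreeing predictions certify that two models are equally explainable with up to about $2.18\log N$ features. For longer explanations they give no such guarantee. Logarithms are natural throughout.

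## 2 Related Work

**Theory.** Monteiro Paes et al. (2022) introduced the benefit of personalization, and Cornelis et al. (2026) extended it to explanations. Sufficient sets under resampling are also called anchors (Ribeiro et al., 2018) or approximate certificates. Blanc et al. (2021) show that the paths of a decision tree close to a model are approximate certificates for that model. Their argument uses the fact that the paths partition the input space, which general explanations do not. Miroshnikov et al. (2021) study the stability of attribution values under changes of the model. We study the quality of the selected features.

**Empirical Evidence.** Masked inputs can be out of distribution (Hooker et al., 2019; Hase et al., 2021), and an explainer can encode the prediction in its choice of features (Jethani et al., 2021; Puli et al., 2024). Slack et al. (2020) and Anders et al. (2020) manipulate attributions by changing a model away from the data.

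Closest to our constructions, Hsia et al. (2023) inflate sufficiency and comprehensiveness with a wrapper that recognizes masked inputs. We borrow that idea. Their wrapper exploits masked inputs outside the support of the data. In our setting masked inputs stay in the support, so any such wrapper must change real predictions. We determine how many.

**Link to Maximal Inequalities.** Iterating Doob's inequality controls all conditional expectations on a product space, with a constant exponential in the dimension (Cairoli, 1970). We use the same iteration with a weight that makes each step a contraction. The maximum over small sets of coordinates also appears in Bourgain (1999), where it is bounded from below. Our random covering follows the approach to image sizes of Ahlswede et al. (1976).

## 3 Background: Benefit of Personalization Framework

The input is $W=(X,S)$, with features $X$ and personal attributes $S\in\{0,1\}^k$. A *group* is a value $s$ of positive probability. The generic model $h_0$ depends on $X$, and the personalized model $h_p$ depends on $W$. Regressors take values in $[0,1]$ and classifiers in $\{0,1\}$. All functions are measurable.

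We assume that the $n$ coordinates of $W$ are independent, as in Theorem 4.4 of Cornelis et al. Let $\mathcal P_0$ be the class of all such distributions, with $n$ and the marginals arbitrary. For $0<\pi\le 1/2$, let $\mathcal P_\pi$ be the subclass in which each coordinate is discrete and each of its values has probability at least $\pi$.

**Cost for Explainability.** We remove features by averaging over them (Covert et al., 2021). Let $W'$ be an independent copy of $W$. For $J\subseteq[n]$ with complement $\setminus J$, set
$$h_J(w)=\mathbb E\,h(w_J,W'_{\setminus J}).$$

**Definition 3.1 (Explanation costs).** The costs of explaining $h$ at $w$ by the set $J$ are
$$\operatorname{suff}(h,J;w)=|h(w)-h_J(w)|^\kappa,\qquad \operatorname{incomp}(h,J;w)=-|h(w)-h_{\setminus J}(w)|^\kappa,$$
where $\kappa=2$ for regression and $\kappa=1$ for classification. The cost of the best explanation of size $r$ is $\operatorname{suff}_r(h;w)=\min_{|J|\le r}\operatorname{suff}(h,J;w)$.

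For classifiers, the absolute values are the probabilities that resampling changes the label. An *explainer* is any map $w\mapsto J(w)$. The Shapley values $\phi_i(F;w)$ of a bounded function $F$ are those of the game $J\mapsto F_J(w)$.

**Benefit of Personalization.** For a given cost, $\text{G-BoP}(s)$ is the expected cost of $h_0$ minus that of $h_p$, conditional on $S=s$. Its population average is $\mathrm{BoP}$, and its minimum over groups is $\gamma$. The subscript $P$ refers to prediction loss, and the subscript $X$ to $\operatorname{suff}_r$.

We measure the change in prediction by
$$\Delta=\mathbb E\,(h_p(W)-h_0(X))^2 .$$
For the Bayes regressors $h_0=\mathbb E[Y\mid X]$ and $h_p=\mathbb E[Y\mid X,S]$, orthogonality gives $\Delta=\mathrm{BoP}_P$ under squared loss. For classifiers, $\Delta$ is the fraction of people whose prediction changes.

**Definition 3.2 (Price).** $\operatorname{Price}_\pi(r,\epsilon)$ is the infimum of $\mathrm{BoP}_P$ over all distributions with input law in $\mathcal P_\pi$ and $Y\in[0,1]$ whose Bayes regressors satisfy $\gamma_X\ge\epsilon$.

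## 4 Impact of Personalization on Prediction and Explainability

Proofs are in the appendices.

**Unchanged Explanation Scores Do Not Imply Unchanged Prediction.** A single interaction breaks the additive link.

**Proposition 4.1.** *There is a distribution with independent inputs whose Bayes regressors, each explained by its feature of largest absolute Shapley value, have zero benefit in sufficiency and incomprehensiveness for every group, although $\gamma_P>0$.*

**Explanation Benefit Has an Exact Price.** The general link runs the other way. Define
$$\ell(\pi)=\frac{-\log(1-\pi)}{\pi},\quad \ell(0)=1,\qquad \theta_\pi=1-e^{-\ell(\pi)},\qquad \eta_r=\theta_\pi^{\,r}\,e^{3\sqrt{r\log r}} .$$
Thus $\theta_\pi=1-(1-\pi)^{1/\pi}$ increases from $\theta_0=1-1/e$ to $\theta_{1/2}=3/4$.

**Theorem 4.2 (Main theorem).** *Fix $\pi\in[0,1/2]$ and $\epsilon\in(0,1/4)$. There is a constant $C_\epsilon$ such that, for all large $r$,*
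$$\theta_\pi^{\,r}\,e^{-C_\epsilon\sqrt r}\ \le\ \operatorname{Price}_\pi(r,\epsilon)\ \le\ \theta_\pi^{\,r}\,e^{3\sqrt{r\log r}} .$$

The elementary arguments miss this threshold. A union bound over explanations loses a factor that grows with $n$. Bounding the probability of the conditioning event gives $\pi^r$, which is $2^{-r}$ for uniform bits and is useless for continuous features. Both halves of Theorem 4.2 follow from stronger statements.

**Below the Price, Prediction Determines Sufficiency.**

**Theorem 4.3.** *Let the input law be in $\mathcal P_\pi$, and let $h_0,h_p$ be any two regressors or any two classifiers. If $\Delta\le\theta_\pi^{\,r}e^{-\lambda\sqrt r}$ with $0<\lambda\le2\sqrt r$, then*
$$\mathbb E\max_{|J|\le r}\big|\operatorname{suff}(h_p,J;W)-\operatorname{suff}(h_0,J;W)\big|\le 4e^{-\lambda^2/12}.$$
*In particular, $\mathbb E\,|\text{G-BoP}_X(S)|\le4e^{-\lambda^2/12}$. For every value of $\Delta$, the displayed expectation is also at most $2(1+2^{r/2})\sqrt\Delta$.*

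The maximum is inside the expectation, so the bound covers all explainers at once. Any explanation of $h_p$, with its personal attributes deleted, is on average about as good an explanation of $h_0$. For example, with $r=5$ and $\Delta=10^{-5}$, sufficiency moves by less than $0.05$ in any dimension.

**Above the Price, Every Model Becomes Explainable.**

**Theorem 4.4.** *Fix $\pi\in[0,1/2]$ and $\delta\in(0,1/2)$, and let $r\ge r_0(\pi,\delta)$. Let $X$ have law in $\mathcal P_\pi$, and let $h_0$ be any regressor with values in $[\delta,1-\delta]$. There are $k=r^{O(1)}$ binary attributes, with the law of $(X,S)$ in $\mathcal P_\pi$, and an outcome $Y\in\{0,1\}$ such that $\mathbb E[Y\mid X]=h_0$ and $\mathrm{BoP}_P\le\eta_r$. Moreover, $h_p=\mathbb E[Y\mid X,S]$ has the following properties.*

1. *Every input $w$ has a set $J$ of at most $r$ personal attributes with $|h_p(w)-(h_p)_J(w)|\le2/r$.*
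2. *Suppose $\pi=0$. Outside a set of groups of probability at most $\eta_r$, for every input $w$ and all $u,v\in[0,1]$, some set $J$ of $r$ personal attributes satisfies*
$$|(h_p)_J(w)-u|\le 2/r\quad\text{and}\quad|(h_p)_{\setminus J}(w)-v|\le2/r .$$

*If $h_0$ is instead any classifier, there is a classifier $h_p$ with $\Delta\le\eta_r$ that satisfies (1) outside a set of groups of probability at most $\eta_r$.*

These explanations mention no coordinate of $X$, although $X$ determines almost everyone's prediction.

**Example 1.** We describe the mechanism informally. Add $2r$ fair coins to a classifier. Output $1$ if at least 70% of them are ones, $0$ if at most 30% are, and $h_0(x)$ otherwise. Explain a prediction by the roughly $r$ coins that equal it. After the other coins are resampled, about 75% equal the prediction, so the model repeats it. Moving the cutoffs towards 75% and 25% gives $\Delta\approx0.77^r$.

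To reach $1-1/e$, we use blocks of rare attributes with about $r/(e-1)$ ones on average. We take enough blocks that a typical person has one with $r$ ones. Keeping those ones and resampling the rest produces a block with $e$ times its usual count. Removing them produces an empty block. In real data, each of these signals occurs in some block with probability about $(1-1/e)^r$. This is why both scores can be controlled at the same price.

**Exact Shapley Values Do Not Prevent This.**

**Theorem 4.5.** *Let $\pi=0$ and let $r$ exceed an absolute constant. Let $X$ have independent coordinates, let $h_0=\mathbf 1\{F_0>0\}$ for a bounded score $F_0$, and let $u,v$ be any classifiers of $X$. There are $r^{O(1)}$ further independent binary attributes and a bounded score $F_p$ with the following properties.*

1. *$F_p(x,s)=F_0(x)$ outside a set of groups of probability at most $\eta_r$.*
2. *Let $h_p=\mathbf 1\{F_p>0\}$, and let $J$ consist of the $r$ coordinates with the largest $|\phi_i(F_p;w)|$. Outside a set of groups of probability at most $1/r$, every $w=(x,s)$ satisfies*
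$$|(h_p)_J(w)-u(x)|\le3/r\quad\text{and}\quad|(h_p)_{\setminus J}(w)-v(x)|\le3/r .$$

**Example 2.** The choice $(u,v)=(h_0,1-h_0)$ makes both explanation scores nearly the best possible. The choice $(1-h_0,h_0)$ makes both nearly the worst possible. Using the first for one demographic and the second for another creates an almost maximal disparity in explanation quality. The model's output changes for only an exponentially small fraction of people.

**The Underlying Inequality.** For $p>1$, let
$$\theta_{\pi,p}=1-\Big(1+\frac{\ell(\pi)}{p-1}\Big)^{-(p-1)},$$
which tends to $\theta_\pi$ as $p\to\infty$.

**Theorem 4.6.** *If the law of $W$ is in $\mathcal P_\pi$ and $g$ is bounded, then*
$$\mathbb E\max_{J\subseteq[n]}\ \theta_{\pi,p}^{\,|J|}\,|g_J(W)|^p\ \le\ \mathbb E\,|g(W)|^p .$$
*For $\pi=0$, the constant $\theta_{0,p}=1-(1-1/p)^{p-1}$ is optimal for every $p>1$.*

**Corollary 4.7.** *Let $W\sim P\in\mathcal P_\pi$. For any explainer $J=J(W)$, the law $Q$ of the masked input $(W_J,W'_{\setminus J})$ satisfies*
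$$\mathrm{KL}(Q\,\|\,P)\le\log(1/\theta_\pi)\ \mathbb E|J| .$$
*The constant is optimal for every $\pi$.*

An explainer can encode about $r\log(n/r)$ nats in its choice of $r$ features. The input that reaches the model nevertheless moves by at most $\log_2\frac e{e-1}<0.662$ bits per feature.

**Comprehensiveness Has No Price.** Theorem 4.3 has no dimension-free analogue for the other score, even for explanations of one feature.

**Proposition 4.8.** *For every classifier $h_0$ and every $\delta\in(0,1/2)$, there are independent binary attributes and a classifier $h_p$ with $\Delta\le\delta$ and the following property. Outside a set of groups of probability at most $\delta$, every input has one attribute whose resampling changes the label with probability at least $1-\delta$.*

## 5 Testing Personalization's Impact on Explanation

**Hypothesis Tests.** Suppose an auditor cannot query two classifiers, but has $N$ independent records $(W_i,h_0(X_i),h_p(W_i))$. The input law is in $\mathcal P_\pi$. The auditor tests
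$$H_0:\ h_p=h_0\qquad\text{against}\qquad H_1:\ \mathrm{BoP}_X\ge\epsilon .$$
Let $P_e^*$ be the minimax value of the average of the two error probabilities.

**Corollary 5.1.** *Fix $\pi\in[0,1/2]$ and $\epsilon\in(0,1/2)$. For all large $r$ and all $N$,*
$$\tfrac12(1-\eta_r)^N\ \le\ P_e^*\ \le\ \tfrac12\exp\big(-N\theta_\pi^{\,r}e^{-C_\epsilon\sqrt r}\big).$$

**Practical Considerations.** Take $r\sim c\log N$. Then $P_e^*\to0$ if $c<1/\log(1/\theta_\pi)$, and $P_e^*\to1/2$ if $c>1/\log(1/\theta_\pi)$. The critical value is about $2.18$ for general features and $3.48$ for uniform bits. Below it, the auditor only has to check that the logged predictions agree. Above it, no analysis of the records is asymptotically better than guessing in the worst case.

## Concluding Remarks

For independent features, the link between prediction and sufficiency has a sharp exponential threshold. Short explanations cannot be improved without visibly changing predictions. Once an explanation is longer than a specific multiple of $\log N$, any classifier can be given nearly perfect scores through a change that $N$ records are unlikely to reveal.

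**Limitations & Future Work.** Some restriction on dependence is necessary, since the example behind Theorem 4.1 of Cornelis et al. has $\Delta=0$ and a positive explanation benefit. Theorem 4.3 compares the same feature sets, or the best ones, across two models. A particular attribution method may still select different sets for each model.

Our constructions are adversarial and use a large polynomial number of attributes. The score in Theorem 4.5 takes large values on rare groups. We do not claim that ordinary training produces such models. The factor $\sqrt{\log r}$ between the second-order terms in Theorem 4.2 remains open.

## A Proofs of the Lower Bounds on the Price

We write $E_i$ for averaging over coordinate $i$. The function $\ell$ is increasing on $[0,1)$, and $1\le\ell(\pi)\le\min(1+\pi,\log4)$ for $\pi\le1/2$.

### A.1 Proof for Theorem 4.6

Put $t=\theta_{\pi,p}$, $\ell=\ell(\pi)$ and $\alpha=1/(p-1)$, so that $(1-t)^{-\alpha}=1+\alpha\ell$.

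**One coordinate.** We claim that every bounded $G\ge0$ depending on one coordinate satisfies
$$\mathbb E\max\{tG^p,(\mathbb EG)^p\}\le\mathbb EG^p. \tag{1}$$
We may assume $\mathbb EG=1$. Let $A=\{tG^p>1\}$ and $q=\Pr(A)$. Let $\beta$ equal $1-t$ on $A$ and $1$ elsewhere. The right side of (1) minus the left side is $\mathbb E[\beta G^p]-(1-q)$.

Hölder's inequality gives $1=\mathbb EG\le(\mathbb E\beta G^p)^{1/p}(\mathbb E\beta^{-\alpha})^{(p-1)/p}$. Therefore
$$\mathbb E[\beta G^p]\ge(\mathbb E\beta^{-\alpha})^{-1/\alpha}=(1+\alpha\ell q)^{-1/\alpha}\ge e^{-\ell q}\ge1-q .$$
The last step is trivial if $q\in\{0,1\}$. Otherwise $q\ge\pi$, so $\ell q\le\ell(q)q=-\log(1-q)$. This proves (1).

**All coordinates.** For $F\ge0$, define $M_iF=\max\{t^{1/p}F,\ E_iF\}$. Each $M_i$ preserves order. By (1) and Fubini's theorem, $\|M_iF\|_p\le\|F\|_p$.

Fix $J$. In each maximum, take the first term if $i\in J$ and the second term if $i\notin J$. This gives
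$$M_1\cdots M_n|g|\ \ge\ t^{|J|/p}\Big(\prod_{i\notin J}E_i\Big)|g|\ \ge\ t^{|J|/p}|g_J| .$$
Taking the maximum over $J$ and then $L^p$ norms proves the inequality.

**Optimality for $\pi=0$.** Let $G=y:=p/(p-1)$ with probability $q$, and $G=1$ otherwise. If (1) holds with some constant $t$, then
$$qty^p+(1-q)(1+q(y-1))^p\le qy^p+1-q.$$
Comparing first-order terms as $q\to0$ gives $(1-t)y^p\ge p(y-1)=y$. Hence $t\le1-y^{1-p}=\theta_{0,p}$. ∎

### A.2 Proof for Theorem 4.3

Let $p\ge3$, with $\alpha$ and $\ell$ as above. Since $\log(1+x)\ge x-x^2/2$ and $\ell^2/2<1$,
$$1-\theta_{\pi,p}\le e^{-\ell+\alpha}\le e^{-\ell}\big(1+(e-1)\alpha\big)\le1-\theta_\pi+\alpha\theta_\pi .$$
The last step uses $\theta_\pi=e^{-\ell}(e^\ell-1)\ge e^{-\ell}(e-1)$. It follows that $\theta_{\pi,p}\ge(1-\alpha)\theta_\pi\ge e^{-3/p}\theta_\pi$.

Let $g=h_p-h_0$. Since $|g|\le1$, we have $\mathbb E|g|^p\le\Delta$. By Jensen's inequality and Theorem 4.6, both $\mathbb E|g|$ and $\mathbb E\max_{|J|\le r}|g_J|$ are at most
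$$\big(\theta_{\pi,p}^{-r}\Delta\big)^{1/p}\le\exp\Big(\frac{3r}{p^2}-\frac{\lambda\sqrt r}p\Big).$$
At $p=6\sqrt r/\lambda\ge3$, this equals $e^{-\lambda^2/12}$.

The map $x\mapsto|x|^\kappa$ is $2$-Lipschitz on $[-1,1]$. The two sufficiency costs therefore differ by at most $2(|g|+|g_J|)$, which proves the first claim. The claim about groups follows because two minima over $J$ differ by at most the largest difference of their terms. For the last claim, use $p=2$ and $\theta_{\pi,2}\ge1/2$. ∎

## B Proofs of the Upper Bounds on the Price

Throughout, $r$ is large. The new attributes are independent Bernoulli($\nu$) variables, independent of $X$. We take $\nu=\pi$ if $\pi>0$, and $\nu=r^{-2}$ if $\pi=0$. In both cases $\nu\ge r^{-2}$ and $\theta_\nu^{\,r}\le2\theta_\pi^{\,r}$.

### B.1 One block

Define
$$y=(1-\nu)^{-1/\nu}\in[e,4],\qquad z=1+\nu(y-1),\qquad \rho=1-1/z,\qquad m=\lceil r/\rho\rceil-1,$$
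$$\mu=r+\nu(m-r),\qquad \tau=\mu-2\sqrt{r\log r}.$$
Then $\theta_\nu=1-1/y$, $\rho\le3/5$ and $r\le m\le2r/\nu\le2r^3$. Let $V\sim\mathrm{Bin}(m,\nu)$, and write $q=\Pr(V=r)$ and $q_+=\Pr(V\ge r)$.

**Lemma B.1.**

- (a) *$q_+\le(m+1)q$.*
- (b) *$\Pr(V\ge\tau)\le(m+1)\,4^{2\sqrt{r\log r}}\,\theta_\nu^{\,r}\,q$.*
- (c) *If $\nu=r^{-2}$, then $\Pr(V=0)\le e^2(m+1)\,\theta_\nu^{\,r}\,q$.*
- (d) *$\Pr\big(r+\mathrm{Bin}(m-r,\nu)<\tau\big)\le1/r$.*

*Proof.* Let $f(j)$ be the mass function of $\mathrm{Bin}(m,\rho)$. Since $\lfloor(m+1)\rho\rfloor=r$, its maximum is at $j=r$, so $f(r)\ge1/(m+1)$. Substituting $\rho=\nu(y-1)/z$ gives
$$\Pr(V=j)=f(j)\,z^m\,(y-1)^{-j}(1-\nu)^{m-j}. \tag{2}$$
Bernoulli's inequality gives $y(1-\nu)=\big(1+\frac\nu{1-\nu}\big)^{(1-\nu)/\nu}\ge2$. Hence $(y-1)(1-\nu)>1$. Among $j\ge r$, expression (2) is therefore largest at $j=r$, which proves (a).

Since $(1-\nu)^{m-r}=y^{r-\mu}$, equation (2) at $j=r$ gives
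$$z^my^{-\mu}\le(m+1)\,\theta_\nu^{\,r}\,q. \tag{3}$$
Markov's inequality gives $\Pr(V\ge\tau)\le y^{-\tau}\mathbb Ey^V=z^my^{-\tau}$. Together with (3) and $y\le4$, this proves (b).

For (c), write
$$\Pr(V=0)=y^{-\nu m}=(z^my^{-\mu})\cdot y^{r-\nu r}z^{-m}.$$
Here $y^r\le e^{r(1+\nu)}\le e^{r+1}$ and $z^{-m}=(1-\rho)^m\le e^{-\rho m}\le e^{1-r}$. Now apply (3).

For (d), the binomial variable has mean at most $2r$. The Chernoff bound for its lower tail gives $\exp(-4r\log r/(4r))=1/r$. ∎

### B.2 Many blocks on few attributes

A *panel* is a set of attributes together with a list of $m$-element subsets, called *blocks*. Given the attribute values, we use three terms:

- A block is *full* if it contains at least $r$ ones.
- A panel is *clean* if exactly one of its blocks is full and that block contains exactly $r$ ones.
- A panel is *tangled* if two of its full blocks intersect.

**Lemma B.2.** *There is a panel with $r^{O(1)}$ attributes and at most $2/q$ blocks such that*
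$$\Pr(\text{clean})\ge\frac1{16(m+1)}\qquad\text{and}\qquad\Pr(\text{tangled})\le r^{-8}.$$

*Proof.* Arrange the attributes in $m$ rows of length $R=\lceil32r^8m(m+1)/\nu\rceil$. Draw $K=\lceil1/(4q_+)\rceil\le2/q$ blocks independently, each containing one uniformly chosen attribute from every row.

Suppose two fixed blocks share $t$ attributes, and let $A_1,A_2$ be events determined by the respective blocks. Given the shared values, these events are independent. Each assignment of the shared values has probability at least $\nu^t$. Hence
$$\Pr(A_1\cap A_2)\le\nu^{-t}\Pr(A_1)\Pr(A_2).$$
For random blocks, $t\sim\mathrm{Bin}(m,1/R)$, so
$$\mathbb E[\nu^{-t}\mathbf 1_{t\ge1}]\le\Big(1+\frac1{R\nu}\Big)^m-1\le\frac{2m}{R\nu}=:\xi .$$
In particular, $\mathbb E\nu^{-t}\le2$. Averaging over the choice of blocks and applying union bounds gives
$$\mathbb E\Pr(\text{clean})\ge Kq\big(1-2(K-1)q_+\big)\ge\frac q{8q_+}\ge\frac1{8(m+1)},$$
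$$\mathbb E\Pr(\text{tangled})\le K(K-1)q_+^2\,\xi\le\xi .$$
Since $r^8\xi\le1/(16(m+1))$, some choice of blocks satisfies
$$\Pr(\text{clean})-r^8\Pr(\text{tangled})\ge\frac1{16(m+1)}.$$
This implies both claims. ∎

### B.3 The decoder

Let $\Gamma\subset[0,1]$ have between $2$ and $r+1$ elements. For each *label* $(a,b)\in\Gamma^2$, take $16(m+1)r$ copies of the panel from Lemma B.2. All copies use disjoint attributes. There are $L=O(r^6)$ panels, which we order arbitrarily, and $k=r^{O(1)}$ attributes.

Define three sets of groups:

- $T_0$: for some $a\in\Gamma$, no panel with a label $(a,\cdot)$ has a full block.
- $T_1$: some block contains at least $\tau$ ones.
- $T_2$: some block contains no ones. If $\pi>0$, we set $T_2=\emptyset$ instead.

The set $T_0$ is preserved by changing ones to zeros, and $T_1$ by changing zeros to ones. Let $T=T_0\cup T_1\cup T_2$.

Define the decoder $D:T\setminus T_0\to\Gamma$ as follows. On $T_1\setminus T_0$, take the first panel that has a block with at least $\tau$ ones, and output the first entry of its label. On $T_2\setminus(T_0\cup T_1)$, take the first panel that has a block with no ones, and output the second entry of its label.

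Call a group $s$ *regular* if $s\notin T$ and every label has a clean panel.

**Lemma B.3.** *The groups that are not regular, and in particular those in $T$, have probability $o(\eta_r)$. Let $J$ consist of $r$ ones of $s$ in a full block of a panel labelled $(a,b)$.*

- (a) *Keep $J$ and resample the other attributes. With probability at least $1-3/(2r)$, the result lies in $T\setminus T_0$ and decodes to $a$.*
- (b) *Suppose that $\pi=0$, that $s$ is regular and that the panel is clean. Resample $J$ and keep the other attributes. With probability at least $1-1/r$, the result lies in $T\setminus T_0$ and decodes to $b$.*

*Proof.* By Lemma B.2, the probability that some label has no clean panel is at most $(r+1)^2e^{-r}$. This event contains $T_0$. There are at most $2L/q$ blocks, so Lemma B.1(b,c) gives
$$\Pr(T_1\cup T_2)\le r^{O(1)}\,4^{2\sqrt{r\log r}}\,\theta_\pi^{\,r}.$$
Both bounds are $o(\eta_r)$, because $1/e<\theta_\pi$ and $2\log4<3$.

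(a) The result is a fresh sample $S'$ with its coordinates in $J$ set to one. If $S'\notin T$, the result is outside $T_0$, and no other panel has a block with $\tau$ or more ones. By Lemma B.1(d), the chosen block has at least $\tau$ ones except with probability $1/r$. The failure probability is at most $1/r+\Pr(T)\le3/(2r)$.

(b) With probability $(1-\nu)^r\ge1-1/r$, every attribute in $J$ becomes zero. The chosen block then has no ones. The result is outside $T_1$, because $s$ is. It is outside $T_0$, because only one panel changed and every $a'\in\Gamma$ had at least two clean panels labelled $(a',\cdot)$. No other panel has a block without ones, because $s\notin T_2$. So the result decodes to $b$. ∎

### B.4 Proof for Theorem 4.4

Take $\Gamma=\{0,1/r,\dots,1\}$ and put $\eta=\Pr(T)$. Define
$$h_p(x,s)=\begin{cases}\mathbb Eh_0(X),& s\in T_0,\\ D(s),& s\in T\setminus T_0,\\ (h_0(x)-c)/(1-\eta),& s\notin T,\end{cases}$$
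where $c=\mathbb E[h_p\mathbf 1_T]\in[0,\eta]$ is determined by the first two cases.

**Prediction.** For large $r$ we have $\eta\le\delta$, so $h_p$ takes values in $[0,1]$. By construction, $\mathbb E\,h_p(x,S)=h_0(x)$ for every $x$. Drawing $Y\sim\mathrm{Bernoulli}(h_p(W))$ therefore makes $h_0$ and $h_p$ the Bayes regressors. Outside $T$ we have $|h_p-h_0|\le\eta/(1-\eta)$. Thus $\mathrm{BoP}_P=\Delta\le2\eta\le\eta_r$.

**Explanation.** For $s\in T_0$, the empty set is an exact explanation, since $(h_p)_\emptyset=\mathbb Eh_0$. For $s\notin T_0$, choose $a\in\Gamma$ within $1/(2r)$ of $h_p(x,s)$. Some panel labelled $(a,\cdot)$ has a full block. Let $J$ consist of $r$ of its ones. Lemma B.3(a) gives $|(h_p)_J-a|\le3/(2r)$, which proves (1).

For (2), let $s$ be regular. Round $(u,v)$ to the nearest label and take the ones in the full block of a clean panel with that label. Both parts of Lemma B.3 then apply.

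**Classification.** Take $\Gamma=\{0,1\}$. Let $h_p=D$ on $T\setminus T_0$ and $h_p=h_0$ elsewhere. Then $\Delta\le\Pr(T)$, and Lemma B.3(a) gives (1) for every $s\notin T_0$. ∎

### B.5 Proof for Theorem 4.5

We construct explanations of size $r+1$. The score will change with probability $o(\eta_r)$, the errors will be at most $2/r$, and the exceptional groups will have probability $O(r^{-2})$. Since $\eta_r=O(\eta_{r+1})$, renaming $r+1$ as $r$ gives the theorem.

**Shapley values.** Write $\partial_i=I-E_i$. The Hoeffding components of a bounded function $F$ are
$$F^{=A}=\prod_{i\in A}\partial_i\prod_{i\notin A}E_i\,F.$$
They satisfy $F_J=\sum_{A\subseteq J}F^{=A}$ and $\partial_iF=\sum_{A\ni i}F^{=A}$. The Shapley value splits the game $J\mapsto\mathbf 1\{A\subseteq J\}$ equally among the members of $A$. By linearity we obtain the standard formula (compare Owen, 2014)
$$\phi_i(F;w)=\sum_{A\ni i}F^{=A}(w)/|A| . \tag{4}$$

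**The score.** Use the decoder with $\Gamma=\{0,1\}$. Let $F_1=2D-1$ on $T\setminus T_0$, and $F_1=F_0$ elsewhere.

For each $x$, give the panels distinct ranks $c_j(x)\in\{1,\dots,L\}$. The ranks depend only on $(u(x),v(x))$, and the panels with that label receive the highest ones. Let $f_j(s)$ indicate that panel $j$ has a full block. For a large number $\Lambda$, define
$$\Psi(x,s)=\sum_{j=1}^L\big(\Lambda^2+\Lambda c_j(x)\big)f_j(s),\qquad G=\sum_A|A|(|A|+1)\,\Psi^{=A}.$$
Add one more independent attribute $S_0\sim\mathrm{Bernoulli}(\omega)$, with $\omega=\theta_0^{\,r}$. Set
$$F_p=F_1+\frac{s_0}\omega\,(G+\Lambda^3).$$
This score is bounded. It equals $F_0$ whenever $s_0=0$ and $s\notin T$, which proves (1).

**The ranking.** For $A\not\ni0$, the Hoeffding components of $(s_0/\omega)G$ at $A$ and $A\cup\{0\}$ are $G^{=A}$ and $(s_0/\omega-1)G^{=A}$. At $s_0=0$, formula (4) therefore gives, for $i\ne0$,
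$$\phi_i(F_p)=\phi_i(F_1)+\sum_{A\ni i}\Big(\frac1{|A|}-\frac1{|A|+1}\Big)G^{=A}=\phi_i(F_1)+\partial_i\Psi .$$
It also gives $\phi_0(F_p)=-\Lambda^3-\sum_{i\ne0}\partial_i\Psi$.

Call an attribute of panel $j$ *pivotal* if flipping it changes $f_j$. In the following list, the implied constants do not depend on $\Lambda$ or on the input.

- The extra attribute has $|\phi_0|=\Lambda^3+O(\Lambda^2)$.
- A pivotal one in panel $j$ has $|\phi_i|=(1-\nu)(\Lambda^2+\Lambda c_j(x))+O(1)$.
- A pivotal zero has $|\phi_i|=\nu\Lambda^2+O(\Lambda)$.
- Every other coordinate, including each coordinate of $X$, has $|\phi_i|=O(\Lambda)$.

Since $\nu<1/2$, we can fix $\Lambda$ so large that the ranking starts with $S_0$ and continues with the pivotal ones, in decreasing order of their panel's rank.

**The explanation.** Suppose that $s_0=0$, that $s$ is regular and that no panel is tangled. This fails with probability at most $\omega+o(\eta_r)+Lr^{-8}=O(r^{-2})$.

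If a panel has a pivotal one, each of its full blocks contains that attribute and has exactly $r$ ones. The panel is not tangled, so it is clean. Conversely, the pivotal ones of a clean panel are exactly the $r$ ones in its full block. By regularity, the clean panel of highest rank has label $(u(x),v(x))$.

The top $r+1$ coordinates are therefore $S_0$ and the $r$ ones in that panel's full block. When these are kept, $s_0$ stays zero. When they are resampled, $s_0$ stays zero with probability $1-\omega$. Since $F_p=F_1$ when $s_0=0$, Lemma B.3 gives both estimates in (2) with error at most $2/r$. ∎

## C Remaining Proofs

### C.1 Proof for Theorem 4.2

Choose $C_\epsilon$ with $4e^{-C_\epsilon^2/12}<\epsilon$. If $\Delta\le\theta_\pi^{\,r}e^{-C_\epsilon\sqrt r}$ and $r$ is large, Theorem 4.3 gives $\gamma_X\le\mathrm{BoP}_X<\epsilon$. This proves the lower bound.

For the upper bound, choose $\delta\in(0,1/2)$ with $(1/2-\delta)^2>\epsilon$. Let $X$ consist of $r+1$ uniform bits, and let $h_0$ equal $\delta$ or $1-\delta$ according to their parity. Then $(h_0)_J=1/2$ whenever $|J|\le r$, so $\operatorname{suff}_r(h_0;w)=(1/2-\delta)^2$ everywhere.

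Theorem 4.4 gives $\mathrm{BoP}_P\le\eta_r$ and $\operatorname{suff}_r(h_p;w)\le4/r^2$ everywhere. Hence $\gamma_X\ge\epsilon$ for large $r$. ∎

### C.2 Proof for Corollary 4.7

Let $f$ be bounded and put $g=e^{f/p}$. Jensen's inequality gives $(g_J)^p\ge e^{f_J}$. By Theorem 4.6,
$$\mathbb E\exp\big(f_{J(W)}(W)-|J(W)|\log(1/\theta_{\pi,p})\big)\le\mathbb E_Pe^f .$$
Apply Jensen's inequality again and let $p\to\infty$. Since $\mathbb Ef_{J(W)}(W)=\mathbb E_Qf$, we obtain
$$\mathbb E_Qf-\log\mathbb E_Pe^f\le\log(1/\theta_\pi)\,\mathbb E|J| .$$
By the Donsker–Varadhan formula, the supremum of the left side over bounded $f$ is $\mathrm{KL}(Q\|P)$.

For optimality, use the attributes of Appendix B.3, and select $r$ ones of a full block whenever $s\notin T_0$. Lemma B.3 gives $Q(T)\ge1-O(1/r)$ and $P(T)\le\eta_r$. Therefore
$$\mathrm{KL}(Q\|P)\ge Q(T)\log\frac1{P(T)}-\log2\ge(1-o(1))\,r\log(1/\theta_\pi).\qquad∎$$

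### C.3 Proof for Proposition 4.1

Let $X_1,X_2,S$ be independent uniform signs, and let $Y=X_1X_2+S$. Then $h_0=x_1x_2$ and $h_p=x_1x_2+s$, so $\text{G-BoP}_P=1$ for both groups.

For $h_0$, the two Shapley values are equal. Keeping or removing either feature gives output $0$. The sufficiency cost is $1$ and the incomprehensiveness cost is $-1$.

For $h_p$, the absolute Shapley values are $(1/2,1/2,1)$, so the explanation is $\{S\}$. Keeping it gives output $s$, and removing it gives $x_1x_2$. The costs are again $1$ and $-1$.

Affine rescaling puts $S$ in $\{0,1\}$ and $Y$ in $[0,1]$ without affecting the conclusion. ∎

### C.4 Proof for Proposition 4.8

Fix an integer $M\ge3/\delta$. Take independent Bernoulli($\delta$) attributes with weights $z_i\in\mathbb Z_M$, using each weight $t$ times. Let $\sigma(s)=\sum_iz_is_i\bmod M$.

As $t\to\infty$, the law of $\sigma(S)$ tends to the uniform law, because the attributes of weight $1$ contribute a lazy random walk on $\mathbb Z_M$. Choose $t$ so large that two conditions hold. First, $\Pr(\sigma(S)\in\{0,1\})\le\delta$. Second, with probability at least $1-\delta$, every weight is carried by some attribute equal to one.

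Let $h_p=\sigma(s)$ if $\sigma(s)\in\{0,1\}$, and $h_p=h_0$ otherwise. Then $\Delta\le\delta$. When every weight is carried by a one, choose $i$ with $s_i=1$ and
$$z_i\equiv\sigma(s)-\big(1-h_p(x,s)\big)\pmod M.$$
Resampling this attribute sets it to zero with probability $1-\delta$. The label then becomes $1-h_p(x,s)$. ∎

### C.5 Proof for Corollary 5.1

Choose $C_\epsilon$ as in Appendix C.1. Under $H_1$, Theorem 4.3 gives $\Delta>\theta_\pi^{\,r}e^{-C_\epsilon\sqrt r}$. Consider the test that rejects when some record shows a disagreement. It never errs under $H_0$, and it errs under $H_1$ with probability $(1-\Delta)^N$. This proves the upper bound.

For the lower bound, let $h_0$ be the parity of $r+1$ uniform bits, so that $\operatorname{suff}_r(h_0;w)=1/2$. The classifier $h_p$ from Theorem 4.4 has $\Delta\le\eta_r$ and, for large $r$,
$$\mathrm{BoP}_X\ge1/2-2/r-\eta_r\ge\epsilon.$$
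On the same inputs, the records for $(h_0,h_p)$ and $(h_0,h_0)$ coincide with probability at least $(1-\eta_r)^N$. The two error probabilities of any test therefore sum to at least $(1-\eta_r)^N$. ∎
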